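# Exact Certification of Window-Minimum Retrieval in Subquartic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time series with missing values can be modelled as a box of possible completions. One candidate is certainly closer to it than another when their worst-case ranking gap over the box is negative. For window-minimum distances, Shen computes this gap in $O(n^3m)$ time, where $n$ is the length and $m\le 4n$ is the number of critical values. We give a deterministic exact algorithm that takes $\tilde O(n\tau^{11/4})$ time for every band width $\tau\ge1$ and every box. The worst case thus falls from $O(n^4)$ to $\tilde O(n^{15/4})$, and to $O(n)$ for any fixed band. If all missing slots have the same lower bound, the time is $\tilde O(n\tau^2\min\{m,\tau\}^{2/3})$. The algorithm passes through many critical values at essentially the cost of one. It rests on an exchange argument that separates a worst completion into pieces of bounded size.

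**Index Terms.** Certified retrieval, missing values, time series, dynamic programming, longest paths.

## I. Introduction

An archive of sensor readings is often searched with a query that has gaps. If each missing reading is known only to lie in an interval, a ranking of two candidates can be trusted when it holds for all admissible readings. Shen [1] studied this question for distances that compare the minima of all windows up to a given width. The worst completion for such a distance may avoid every corner of the box. The main theorem of [1] finds the worst-case gap by a dynamic programme with four nested choices: two interval ends, a split position and a value. Its worst-case running time is quartic.

We remove a polynomial factor from this bound. The programme of [1] accepts an arbitrary function of each window minimum. The functions that actually occur have slopes $-1$, $0$ and $1$, determined by the runs of the two candidates above a threshold. These runs change slowly as the threshold rises, which lets us handle a whole block of thresholds together. There are three contributions.

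- **A subquartic exact algorithm.** We compute the gap and a worst completion in $\tilde O(n\tau^{11/4})$ time, with no restriction on the box, the candidates or the band.
- **A sublinear dependence on the critical values.** When the missing slots share a lower bound, as in the traffic experiments of [1], the full-band bound $O(n^3m)$ becomes $\tilde O(n^3m^{2/3})$.
- **The structure of worst completions.** Each coordinate can be chosen among the critical values within distance $2\tau$. Inside a block, an optimal solution is a path that either visits a small exceptional set or separates into pieces with at most three edges.

## II. Related Work

**Exact certification.** The problem, the reduction to critical values and recurrence (3) below come from [1]. We know of no later improvement of its bound. A recurrence of the same form solves the pricing task *Myjnie* of the Polish Olympiad in Informatics [2]. Describing window minima by level sets is threshold decomposition [3], which [1] also uses.

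**Min-plus products.** Each level of (3) is an all-pairs longest-path problem in an acyclic graph. Alman and Vassilevska Williams [4] gave the first truly subcubic algorithm for all-pairs shortest paths, and the exponent has since been lowered to $2.9964$ [5] and about $2.993$ [6]. Applying these algorithms level by level leaves the exponent for certification above $3.99$. Chen [7] obtains faster products for matrices with few violations of the Monge inequalities, a property we do not require. Our algorithm uses no fast matrix multiplication.

**Algorithmic tools.** We use three familiar ideas. They are charging a split to its smaller parts [8], routing all-pairs computations through a small set of vertices [9], and accelerating dynamic programmes by convex hulls. For the last we use the structures of [10], [11].

## III. Problem and Guarantees

### A. Setting

**Definition 1 (Worst-case gap [1]).** Let $\mathcal Q=\prod_{t=1}^n[\ell_t,u_t]$ and $a,b\in\mathbb R^n$. A *window* is an interval $W=[i,j]\subseteq[1,n]$ with $j-i\le\tau$, and $\mathcal W$ is the set of windows. Write $x_W=\min_{t\in W}x_t$, and put

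$$d_\tau(x,a)=\frac1{|\mathcal W|}\sum_{W\in\mathcal W}|x_W-a_W|,\qquad \Gamma(a,b)=\max_{x\in\mathcal Q}\,[d_\tau(x,a)-d_\tau(x,b)].$$

The *critical values* of position $t$ are $\ell_t,u_t,a_t,b_t$. Let $m$ be the total number of distinct critical values, and let $\mu=\min\{m,\tau\}$. A slot is *missing* if $\ell_t<u_t$. Let $\lambda$ be the number of distinct lower bounds of missing slots.

### B. Guarantee

We count arithmetic operations and comparisons. The case $\tau=0$ has a linear-time closed form [1, Proposition 4].

**Theorem 2 (Subquartic worst-case gap).** *For $1\le\tau\le n-1$, the gap $\Gamma(a,b)$ and a completion attaining it can be computed deterministically in time*

$$O\!\left(n\tau^2\,\min\{\tau^{3/4},\ \lambda+\mu^{2/3}\}\,\log^3(2\tau)\right).$$

### C. Slopes and interval values

Put $\psi_W(v)=\min\{v,b_W\}-\min\{v,a_W\}$ and $G(x)=\sum_W\psi_W(x_W)$. Then

$$|\mathcal W|\,[d_\tau(x,a)-d_\tau(x,b)]=\sum_W(a_W-b_W)+2G(x).\tag{1}$$

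The first sum costs $O(n\tau)$, so it suffices to maximise $G$. We call $\min\{x_W,b_W\}$ the *$b$-term* of $W$ and $-\min\{x_W,a_W\}$ its *$a$-term*. Every $a$-term is convex in $x$.

Replacing $a_t,b_t$ by their minima with $u_t$ does not change $G$ on $\mathcal Q$, and we make this replacement. Clipping any $x$ at $u$ now preserves $G(x)$, so the upper bounds can be ignored.

The *levels* $s_1<s_2<\cdots$ are the critical values together with one larger value, the *top level*. Extra levels do no harm. Let $A_k=\{t:a_t>s_k\}$ and $B_k=\{t:b_t>s_k\}$. On $[s_k,s_{k+1}]$ the slope of $\psi_W$ is

$$\mathbf 1[W\subseteq B_k]-\mathbf 1[W\subseteq A_k].\tag{2}$$

A *run* of a set is a maximal interval in it. We add positions $0$ and $n+1$, which lie in no window. For positions $l<r$ and $p\le q$, and a level $y$, define

$$G_x(l,r)=\sum_{W\subseteq(l,r)}\psi_W(x_W),\qquad K(p,q,y)=\sum_{W\supseteq[p,q]}\psi_W(y).$$

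Let $D(l,r,y)$ be the maximum of $G_x(l,r)$ over real vectors with $x_t\ge\max\{\ell_t,y\}$ for $l<t<r$. Set

$$E(l,r,y)=D(l,r,y)-K(l,r,y).$$

Our target is $\max G=E(0,n+1,s_1)$.

We use two results of [1]. By its Lemma 7, the gap over any box has a maximiser whose coordinates are critical values. Hence $D(l,r,y)$ is attained with all coordinates at levels. By its Theorem 8,

$$D(l,r,s_k)=\max\Big\{D(l,r,s_{k+1}),\ \max_{\substack{l<p<r\\ \ell_p\le s_k}}\big[E(l,p,s_k)+K(p,p,s_k)+E(p,r,s_k)+K(l,r,s_k)\big]\Big\}.\tag{3}$$

Prefix sums give $K$ at any one level, and $D$ at the top level, in quadratic time.

## IV. Exact Certification

We first express the maximum as the weight of a path. Throughout, *higher* and *lower* refer to strict comparisons of coordinates or levels.

**Example.** In the example of [1], $x=(2,t)$ with $t\in[0,4]$, $a=(0,4)$, $b=(5,3)$ and $\tau=1$. Here $G=2+\min\{t,2\}-\max\{t-3,0\}$. The window $[1,2]$ penalises moving $t$ below $2$, and the window $[2,2]$ penalises moving it above $3$. Opposing windows of this kind underlie the arguments below.

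### A. Local finite reduction

**Lemma 3 (Local critical values).** *Some maximiser $x\in\mathcal Q$ of $G$ has each $x_p$ equal to a critical value of a position within distance $2\tau$ of $p$.*

*Proof.* Take a maximiser with the largest coordinate sum, and suppose that $v=x_p$ violates the claim. Call two positions of value $v$ *partners* if they lie in a common window with $x_W=v<b_W$.

Let $|t-p|\le\tau$ and $x_t=v$. Raising $x_t$ slightly is feasible and must decrease $G$. So $t$ is the unique minimum of a window with $b_W<v$. If $t$ had partners on both sides, this window would lie between them, where $b>v$. Hence $t$ has partners on at most one side.

Let $S$ consist of $p$ and its nearest partner, if it has one. By the preceding paragraph, $S$ contains all partners of its members. Shift the coordinates in $S$ by a small $\theta$ of either sign. Every $b$-term is affine in $\theta$, and every $a$-term is convex. A convex function with an interior maximum is constant, so a positive shift gives a maximiser with a larger sum. This is a contradiction. ∎

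### B. Chains

A *chain from $(l,y)$ to $(r,y)$* is a sequence of *nodes* $(q_i,y_i)$ with $l=q_0<\dots<q_c=r$ and $y_0=y_c=y$, such that $y_i\ge\max\{y,\ell_{q_i}\}$ for $0<i<c$. Consecutive nodes form an *edge*. With $\bar y_i=\max\{y_i,y_{i+1}\}$, the *weight* of the chain is

$$\sum_{0\le i<c}E(q_i,q_{i+1},\bar y_i)+\sum_{0<i<c}K(q_i,q_i,y_i).$$

Let $\mathcal I$ be a family of intervals. The chain is *valid* if no member of $\mathcal I$ contains three nodes of which the middle one is higher than the other two. Equivalently, within each member the levels are first nonincreasing and then nondecreasing.

Given a level-valued optimiser $x$ of $D(l,r,y)$ and a level $h'>y$, set $x_l=x_r=y$. A *cut* is a position $t\in[l,r]$ with $x_t<h'$. A cut is *hidden* if some member of $\mathcal I$ contains lower cuts on both sides of it.

**Lemma 4 (Chain decomposition).** *Suppose that every window with $\psi_W$ nonconstant on $[y,\infty)$ lies in a member of $\mathcal I$.*

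*(a) Every valid chain from $(l,y)$ to $(r,y)$ has weight at most $E(l,r,y)$.*

*(b) The cuts of $x$ that are not hidden form a valid chain of weight $E(l,r,y)$. Each hidden cut is higher than both ends of the edge that spans it, and these ends lie in a common member of $\mathcal I$.*

*Proof.* Take a valid chain and any $x$ that agrees with its nodes and is at least $\bar y_i$ on $(q_i,q_{i+1})$. If a window contains exactly the nodes $q_i,\dots,q_j$, then its minimum within $[l,r]$ is attained at a node. The value of $\psi_W$ at this minimum is

$$\sum_{i\le t\le j}\psi_W(y_t)-\sum_{i\le t<j}\psi_W(\bar y_t).$$

This follows from validity if $W$ lies in a member of $\mathcal I$, and from constancy otherwise. Sum over all windows meeting $[l,r]$. Those containing $l$ or $r$ contribute $K(l,l,y)+K(r,r,y)-K(l,r,y)$. Therefore

$$G_x(l,r)-K(l,r,y)=\sum_{0\le i<c}\big[G_x(q_i,q_{i+1})-K(q_i,q_{i+1},\bar y_i)\big]+\sum_{0<i<c}K(q_i,q_i,y_i).\tag{4}$$

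Filling each $(q_i,q_{i+1})$ optimally proves (a).

In (b), validity is immediate. Let $z$ be a lowest hidden cut between consecutive nodes $p,q$. The two lower cuts that hide $z$ lie outside $(p,q)$, so the member of $\mathcal I$ containing them contains $p$ and $q$. If $p$ or $q$ were at least as high as $z$, the same two cuts would hide it. Hence both are lower than $z$, and (4) applies to $x$. Together with (a), this gives the weight. ∎

The same proof works if all comparisons break ties by declaring the left position lower. We use that variant only in Section V-C.

### C. Blocks of levels

Until Section V-C we work with an instance of length at most $N=8\tau$ that has $O(\mu)$ levels. The two bounds in Theorem 2 come from two parameter settings.

- **(S1)** $\rho=R=\lfloor\tau^{1/4}\rfloor$.
- **(S2)** $\rho=\lfloor\mu^{1/3}\rfloor$ and $R=\lfloor N/\rho^2\rfloor$.

In the step from index $k-1$ to $k$, each run of $A_{k-1}$ keeps one longest run of $A_k$ inside it, if there is any. We *charge* all its other positions. We do the same for $B$, and we also charge every $t$ with $\ell_t=s_k$. A charge for $A$ or $B$ either removes the position from that set or at least halves its run. So there are $O(N\log N)$ charges in all.

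Greedily divide the levels below the top into *blocks* of at most $\rho$ consecutive levels, with at most $R$ charges in the steps internal to a block. Under (S2), also start a new block at each lower bound of a missing slot. The number of blocks is

$$O(\tau^{3/4}\log N)\ \text{ under (S1)},\qquad O(\lambda+\mu^{2/3}\log N)\ \text{ under (S2)}.\tag{5}$$

Fix a block with indices $k_0,\dots,k_1$. From now on $k$ ranges over these indices. Put $h=s_{k_0}$ and $h'=s_{k_1+1}$. An *$A$-run* or *$B$-run* is a run of $A_{k_0}$ or $B_{k_0}$. Two positions are *linked* if they share an $A$-run or a $B$-run.

Call a position *light* if it is charged in an internal step. Every $t$ with $h<\ell_t<h'$ is light. The construction also gives the following property, which we use repeatedly.

**Stability.** *If $p\le q$ are not light, the truth of $[p,q]\subseteq A_k$ does not depend on $k$. The same holds for $B_k$.*

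A position is *special* if it is light or at distance exactly $\tau$ from a light position. Under (S1), it is also special if, for some $e\ge1$, it is within distance $2\rho e$ of an interval of $e$ light positions. All other positions are *ordinary*. The set $\Sigma$ of special positions has size $O(R\rho)$ under (S1) and $O(R)$ under (S2). In both settings,

$$\rho\le R,\qquad R\rho^2\le N,\qquad |\Sigma|\rho^2=O(N).\tag{6}$$

Let $y$ be a level of the block. Among the level-valued optimisers of $D(l,r,y)$, choose one with the fewest cuts and, subject to that, the smallest sum of cut levels. Call it *canonical*. Its chain from Lemma 4, with $\mathcal I$ the family of $A$-runs and $B$-runs, is the *canonical chain*. In arguments about this optimiser, all windows lie inside $(l,r)$.

**Lemma 5 (Opposing windows).** *Let $x$ be canonical and let $t\in(l,r)$ be a cut.*

*(a) The cut $t$ has a **negative window**. This is a window $W\ni t$ whose other positions are all higher than $t$, with $W\subseteq A_k$ and $W\not\subseteq B_k$ for some $k$ with $s_k\ge x_t$.*

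*(b) If $x_t>\max\{y,\ell_t\}$, then $t$ has a **positive window**. This is a window $W\ni t$ with no position lower than $t$, and with $W\subseteq B_k$ and $W\not\subseteq A_k$ for some $k$.*

*(c) Suppose that $p<t<q$, where $p,q$ are linked ordinary cuts and all positions between them are higher than both. Then $p,q$ share no $B$-run, $x_t=\ell_t$, and $t$ is light. Under (S2) this situation cannot occur.*

*Proof.* Raising $x_t$ to $h'$ strictly decreases the objective, which gives (a) by (2). Lowering it by one level, when feasible, also strictly decreases the objective, which gives (b).

In (c), these windows lie inside $(p,q)$. By stability, the negative window rules out a common $B$-run. So $[p,q]\subseteq A_k$ for all $k$, which rules out a positive window. Since $x_t>y$, we get $h<x_t=\ell_t<h'$, and $t$ is light. Part (a) also gives $u_t\ge a_t>\ell_t$, so $t$ is missing. Under (S2) no missing slot has its lower bound in $(h,h')$. ∎

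### D. The block graph

Put $g=\lfloor\tau/\rho\rfloor\ge1$. A pair $l<r$ is *short* if $r-l\le\tau+g$. A table is *good at level $y$* if it is at most $D(\cdot,\cdot,y)$ everywhere and equals it on short pairs.

Suppose that we have a good table $\hat D(\cdot,\cdot,h')$. Extend it to the levels of the block by (3), but allow the split $p$ only in two cases:

- $l$ or $r$ is special, or
- $p$ is light and $\ell_p=s_k$.

This takes $O(N^2\rho(|\Sigma|+1))=O(N^3)$ time. Set $\hat E=\hat D-K$, so that $\hat E\le E$.

The *block graph* has vertices $(q,y)$, where $y$ is a level of the block. Such a vertex has weight $K(q,q,y)$, or $-\infty$ if $y<\ell_q$. For $p<q$, the edge from $(p,y)$ to $(q,y')$ has weight $\hat E(p,q,\max\{y,y'\})$ if $p,q$ are linked, and $\hat E(p,q,h')$ otherwise. The weight of a path counts its edges and inner vertices.

To enforce validity, each vertex also carries two bits. They record whether the path has already risen within the current $A$-run and the current $B$-run. Bits are initially clear and are cleared on leaving the run. An edge may not fall within a run whose bit is set.

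An edge weight depends on its two levels only through their maximum. We can therefore represent the graph with $O(N^2\rho)$ arcs. At each position, auxiliary vertices collect the lower levels before a rising edge and distribute to the lower levels after a falling edge.

**Lemma 6 (Exactness of the block graph).** *Every path from $(l,y)$ to $(r,y)$ through levels at least $y$ has weight at most $E(l,r,y)$. If $(l,r)$ is short, the canonical chain attains this weight.*

*Proof.* For unlinked $p,q$, the function $K(p,q,\cdot)$ is constant on $[h,\infty)$. So no edge weight exceeds the corresponding chain weight, and Lemma 4(a) gives the upper bound.

For equality we compare each edge with its term in (4). Unlinked edges of the canonical chain span no cuts, so the good table at $h'$ suffices for them.

Now let $p<q$ be any linked cuts such that all positions between them are higher than both. Let $v$ be the minimum of $h'$ and the values in $(p,q)$. We show $\hat D(p,q,v)\ge G_x(p,q)$ by induction on $q-p$. This suffices because $\hat D$ is nonincreasing in the level.

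The case $v=h'$ holds by goodness. Otherwise let $t_1<\dots<t_j$ be the positions of value $v$ in $(p,q)$. Induction applies to consecutive members of $p,t_1,\dots,t_j,q$. If $p$ is special, split successively at $t_j,\dots,t_1$, and proceed symmetrically if $q$ is special. If both are ordinary, Lemma 5(c) permits a first split at $t_1$, after which $(t_1,q)$ has a special end. ∎

## V. Fast Block Update and Algorithm

Searching the block graph from every $l$ would cost $O(N^3\rho)$, as much as running (3). We now remove the factor $\rho$. Paths through special positions are inexpensive by (6), so the main task is to understand the other paths.

### A. Where an ordinary chain separates

In this subsection $(l,r)$ is short, $y=h$, and all nodes of the canonical chain are ordinary. A node is *raised* if its level exceeds $h$. A raised node has lower bound at most $h$, so it has both a negative and a positive window. An edge is a *$B$-edge* if its ends share a $B$-run. Any other linked edge is an *$A$-edge*.

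For a $B$-run $J$ with $R_J$ light positions, put $\omega(J)=|J|+NR_J/R$. These weights sum to at most $2N$.

Let $I$ be an $A$-run containing a non-light position. By stability, its non-light positions lie in one run $(L,M)$ of $A_{k_1}$. Call $I$ a *bridge* if $L$ and $M$ lie in distinct $B$-runs $J$ and $J'$, and in that case set

$$N_I=|I|+\omega(J)+\omega(J')\le3N.$$

A $B$-run serves as $J$ for at most one bridge, and as $J'$ for at most one. Hence $\sum_I N_I\le5N$.

A position in $(L,M)$ is *marginal* if it is within distance $N_I/\rho$ of $L$ or $M$. An *anchor* is a vertex whose level is $h$ or whose position is marginal. There are at most $10N/\rho$ marginal positions, and so there are $O(N)$ anchors.

The next lemma is the central step. Its idea is that the two ends of an $A$-edge share many windows of slope $-1$, and these windows reward pulling the two levels apart.

**Lemma 7 (Repulsion).** *Every $A$-edge of the chain has an anchor as an endpoint.*

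*Proof.* Suppose that $p<q$ form an $A$-edge in the $A$-run $I$ and that neither is an anchor. By symmetry assume $x_p\le x_q$. Let $(L,M)$ be the run of $A_{k_1}$ containing them.

*Step 1: two counts.* The positive window of $p$ avoids $q$, because they share no $B$-run. It leaves some $A_k$, so it contains $[L,p]$. Similarly the positive window of $q$ contains $[q,M]$. Thus $I$ is a bridge with $[L,p]\subseteq J$ and $[q,M]\subseteq J'$. Moreover $[L,M]\subseteq(l,r)$, and no position of $[L,M]$ is lower than $p$.

Put $\Delta=N_I/\rho$. Since $p,q$ are not marginal, $p-L>\Delta$ and $M-q>\Delta$. Any two positions of $(J\cup I\cup J')\cap[l,r]$ are at distance at most

$$\min\{N_I,\tau+g\}\le\tau+\Delta.\tag{7}$$

In particular $q-p<\tau-\Delta$. So $[p-i,q+j]$ is a window inside $(L,M)$ whenever $i,j\ge0$ and $i+j\le\Delta$. Call these windows *shared*. There are at least $\kappa=\Delta^2/2$ of them.

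At most $|J|R_J\le R\,\omega(J)^2/(4N)$ windows inside $J$ have a light endpoint, and likewise for $J'$. Their total number is therefore at most

$$\varepsilon=\frac{RN_I^2}{4N}\le\frac\kappa2,$$

where the inequality is (6).

*Step 2: raise $p$ and lower $q$.* Let $y^+$ be the larger of $x_q$ and the level following $x_p$. Let $J_p$ be the maximal interval around $p$ in $J\cap(l,r)$ with no position lower than $p$. Let $v$ be the minimum of $y^+$ and the levels of the hidden cuts in $J_p$. Each such cut is higher than an adjacent node in $J_p$, so $v>x_p$. Write

$$\delta=y^+-x_p,\qquad\delta_1=v-x_p.$$

Define a direction $d$ as follows.

- For $t\in J_p$ with $x_t<v$, put $d_t=v-x_t$.
- For nodes $t\in J'$ with $x_p<x_t\le x_q$, put $d_t=x_p-x_t$.
- Elsewhere put $d_t=0$.

Only raised nodes move. Thus $x+\theta d$ is feasible for $-\eta\le\theta\le1$, with $\eta>0$ small. For a function $\phi$ of $\theta$, call $\phi(1)-\phi(0)-\phi'(0^-)$ its *excess*. By optimality, the objective has $\phi'(0^-)\ge0$ and excess at most $0$.

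Each $a$-term is convex, so its excess is nonnegative. The $a$-term of a shared window equals $-x_p$ at $\theta=0$ and has left derivative at most $-\delta_1$. It is at least $-x_p$ at $\theta=1$, when $q$ has level $x_p$. So its excess is at least $\delta_1$.

Only windows inside $J$ or $J'$ can have a varying $b$-term. The minimum of each such window is affine in $\theta$, for the following reasons.

- Inside $J_p$, the motion preserves the weak order of the coordinates.
- Any other window in $J$ either misses $J_p$ or contains a fixed position lower than $p$.
- A window in $J'$ that contains a node has its minimum at a node throughout the motion, by Lemma 4(b). The motion preserves the weak order of these nodes. Windows without nodes do not change.

If neither endpoint of such a window is light, stability gives $b_W\ge h'$, and its $b$-term is affine. Each of the at most $\varepsilon$ remaining $b$-terms is monotone and $\delta$-Lipschitz, so its excess is at least $-\delta$. Adding up gives $\kappa\delta_1-\varepsilon\delta\le0$, that is,

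$$\delta_1\le\varepsilon\delta/\kappa\le\delta/2.\tag{8}$$

*Step 3: the obstructing cut.* By (8), $v<y^+$. Hence $v=x_z$ for a hidden cut $z\in J_p$. Under (S2) this contradicts Lemma 5(c), so assume (S1).

Hidden cuts between $p$ and $q$ have level at least $y^+$, so $z<p$. Let $(o',o)$ be the edge spanning $z$. Then $z<o\le p$ and $x_o<v$. By Lemma 5(c), this is an $A$-edge and $z$ is light. If $o$ belonged to $I$, then $o'$ would lie in $[L,p]\subseteq J$, making the edge a $B$-edge. So $o$ lies in an $A$-run to the left of $I$. In particular $o<L$ and $[o,L]\not\subseteq A_{k_0}$.

Let $z'$ be the larger of $z$ and the position just before the run of $B_{k_1}$ containing $p$. By stability, $[z,z']$ consists of $e=z'-z+1$ light positions, and $z'<o$. Since $o$ is ordinary,

$$o-z'>2\rho e.$$

We now make two changes to $x$. First apply only the part of $d$ in $J_p$. The excess calculation of Step 2, now with Lipschitz constant $\delta_1$, shows that this loses at most

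$$\varepsilon\delta_1\le\frac{\varepsilon^2}{\kappa}\,\delta=\frac{R^2\rho^2N_I^2}{8N^2}\,\delta\le\frac38N_I\delta.\tag{9}$$

Here we used $R^2\rho^2\le N$ and $N_I\le3N$. After this change, $z$, $o$ and $p$ have level $v$, and no position between $z$ and $p$ is lower.

Second, raise every cut in $(z,p)$ to $h'$. Only windows inside $(z,p)$ change.

- At most $eN_I$ of them start in $(z,z']$. Each loses at most $h'-v$.
- All others lie in $B_{k_1}$ and lose nothing.
- Every $[i,j]$ with $z'<i\le o$ and $L\le j<p$ is a window, since (7) and $M-p>\Delta$ give $p-z<\tau$. It has slope $1$ on $[h,h']$ and gains $h'-v$. There are more than $2\rho e\Delta=2eN_I$ such windows.

The net gain is at least $N_I(h'-v)\ge N_I(\delta-\delta_1)\ge N_I\delta/2$. This exceeds (9) and contradicts optimality. ∎

Delete the unlinked edges of the chain, and split the remaining paths at their anchors. Call the resulting paths *pieces*.

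**Lemma 8 (Short pieces).** *Every piece has at most three edges.*

*Proof.* Suppose that $q_0,\dots,q_4$ are consecutive nodes of a piece, with levels $y_0,\dots,y_4$. The middle three are not anchors, so they share a $B$-run by Lemma 7. The negative window $W$ of $q_2$ leaves the run of $B_k$ containing $q_2$. By symmetry assume that it leaves on the left. Then $q_1\in W$, so $y_1>y_2$ and $q_1,q_2$ share an $A$-run.

If $(q_0,q_1)$ were an $A$-edge, the positive window of $q_1$ would avoid both $q_0$ and $q_2$. It would then lie in every $A_k$, which is impossible. So this edge is a $B$-edge, $q_0\in W$, and $[q_0,q_2]\subseteq A_k\cap B_k$ for all $k$. The negative window of $q_1$ avoids $q_2$ and therefore contains $q_0$. Thus $y_0>y_1>y_2$. In particular $q_0$ is raised, and both of its windows avoid $q_1$.

Let $Z$ be the interval of positions $i<q_0$ for which $[i,q_0]$ lies in $A_{k_0}$ or in $B_{k_0}$, but not in $A_{k_1}\cap B_{k_1}$. Every $i\in Z$ is light. Otherwise stability would put $[i,q_0]$ in every $A_k$ and no $B_k$, or the reverse. The first case leaves $q_0$ no positive window, and the second leaves it no negative window.

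The window $W$ starts in $Z$, at or after $q_2-\tau$. Since $q_2$ is ordinary, $q_2-\tau\notin Z$. Hence $[i,j]$ is a window for all $i\in Z$ and $j\in[q_0,q_2]$. On $[h,h']$ its slope does not depend on $j$. All other windows ending in $[q_0,q_2]$ have slope zero there. Put

$$\Theta=\sum_{i\in Z,\ i>l}\Big[\psi_{[i,q_0]}\big(\min\{x_{[i,q_0-1]},y_0\}\big)-\psi_{[i,q_0]}\big(\min\{x_{[i,q_0-1]},y_1\}\big)\Big].$$

By Lemma 5(c), the two edges span no hidden cuts. Lowering $q_0$ to $y_1$ therefore changes the objective by $-(q_1-q_0)\Theta$. This is negative because $x$ is canonical. Raising $q_1$ to $y_0$ instead changes the objective by $(q_2-q_1)\Theta>0$, a contradiction. ∎

### B. Evaluating the pieces

A *core* is a nonempty set consisting of all ordinary positions in the intersection of an $A$-run and a $B$-run. It is *live* if it is the first or last core of its $A$-run and also the first or last core of its $B$-run. A position is linked to at most four live cores.

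Every raised node in Section V-A lies in a live core. Its two windows place it in a core. If its $B$-run had other cores on both sides, its negative window would have to reach one of them, putting two distinct cores in the same $A$-run and $B$-run. The positive window gives the same conclusion for its $A$-run.

Put $\Phi(p,q,y)=K(p,q,h')-K(p,q,y)$. Below, a *quadratic* is a polynomial of degree at most two.

**Lemma 9 (Quadratic dependence).** *Restrict $p\le q$ to ordinary positions. If either is fixed, $\Phi(p,q,y)$ is a quadratic in the other on each of $O(1)$ ranges that do not depend on $y$. The same holds for $\Phi(q,q,y)$ as $q$ runs through a core. All coefficients can be computed in $O(N\rho)$ time.*

*Proof.* Let $f(d)=(\tau-d+1)(\tau-d+2)/2$ for $d\le\tau$, and $f(d)=0$ otherwise. If $p,q$ lie in a run $(L_k,M_k)$ of $A_k$ or $B_k$, the number of windows inside that run containing both is

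$$f(q-p)-f(q-L_k)-f(M_k-p)+f(M_k-L_k).$$

The positions in $(L_{k_0},L_{k_1}]$ and $[M_{k_1},M_{k_0})$ are light, whereas $q-\tau$ and $p+\tau$ are not. So the branches of $f$ used in the first three terms do not depend on $k$. By stability, neither does membership in a common run. By (2), $\Phi$ is a signed sum of these counts with weights $s_{k+1}-s_k$, taken over $s_k\ge y$. Suffix sums give the coefficients. ∎

We need one geometric tool. The convex hull of $\nu$ points in $\mathbb R^3$ can be built and preprocessed in $O(\nu\log\nu)$ time so that an extreme point in a given direction is found in $O(\log\nu)$ time [10], [11]. Place these structures on a balanced tree over a list. After $O(\nu\log^2\nu)$ preprocessing, we can maximise an inner product over any contiguous sublist in $O(\log^2\nu)$ time.

We use this in two ways. With vectors $(c(t),t,t^2)$, a query maximises $c(t)$ plus any quadratic over a range. With coefficient vectors, a query evaluates the maximum of a list of quadratics at a point.

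**Theorem 10 (Block update).** *From a good table at $h'$, the block graph and a good table at $h$ can be computed in $O(N^3\log^2N)$ time.*

*Proof.* For each $l<r$ we maximise over a collection of paths from $(l,h)$ to $(r,h)$, and then add $K(l,r,h)$. The collection includes the direct edge. By Lemma 6, it suffices that it also includes the canonical chain whenever $(l,r)$ is short.

*Paths through special positions.* Compute longest paths into and out of each of the $O(|\Sigma|\rho)$ vertices at special positions. Combining the results covers every path through such a vertex, including paths that start or end there. The cost is $O(|\Sigma|\rho\cdot N^2\rho)=O(N^3)$.

*Terminals.* From now on all positions are ordinary. For each $q$ in a live core with $\ell_q\le h$, introduce an *entry port* and an *exit port*. The entry port stands for a choice of raised vertex at $q$ with clear bits. The exit port stands for a choice of any raised vertex at $q$. Anchors and ports together are the $O(N)$ *terminals*.

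An unlinked edge clears both bits, and its weight does not depend on levels. It can therefore be treated as an arc from an anchor or exit port to an entry port or an anchor with clear bits. A piece is an arc from an anchor or entry port $\xi$ to an anchor or exit port $\zeta$. The weight of a vertex chosen at a port is counted once, in its piece. Once these arcs are known, all-pairs longest paths in the acyclic terminal graph cost $O(N^3)$.

Pieces with at most one edge are enumerated in $O(N^2\rho^2)$ time. By Lemma 8, only pieces with two or three edges remain.

*Forms of an edge.* For linked ordinary $p<q$, unrolling the restricted recurrence shows that $\hat E(p,q,y)$ is the maximum of the *plain form*

$$\hat E(p,q,h')+\Phi(p,q,y)$$

and at most $R$ *split forms*

$$\hat E(p,z,\ell_z)+K(z,z,\ell_z)+\hat E(z,q,\ell_z)+\Phi(p,q,y)-\Phi(p,q,\ell_z),$$

one for each light $z\in(p,q)$ with $y\le\ell_z<h'$.

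An edge between two non-anchors of the canonical chain is a $B$-edge by Lemma 7, if it is linked. It spans no cuts by Lemma 5(c), so the plain form suffices for it. Split forms are thus needed only at an end of a piece, and only when that end is an anchor.

In what follows, ranges are also divided at the ends of the runs of the fixed positions. Then link types and bit transitions are constant on each range once the levels are fixed.

*All edges but the last.* For each starting terminal $\xi$ and vertex $w$, we compute the best weight $T(\xi,w)$ over the following paths from $\xi$ to $w$:

- single linked edges, and
- two linked edges whose middle vertex is in a live core, whose second edge is a plain $B$-edge, and whose first edge is plain if $\xi$ is a port.

Single edges are enumerated. For two edges, let $p$ and $q$ be the positions of $\xi$ and $w$. Fix all levels and bits and the form of the first edge. By Lemma 9, on each of $O(1)$ ranges the weight is a quadratic in the middle position $t$ plus one of

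$$\hat E(p,t,h')+K(t,t,h')+\hat E(t,q,h'),$$
$$\hat E(z,t,\ell_z)+K(t,t,h')+\hat E(t,q,h').$$

Regard these as lists over the ordinary positions $t$ with $\ell_t\le h$. There are $O(N^2)$ lists, indexed by $(p,q)$ or $(z,q)$, and preprocessing them costs $O(N^3\log^2N)$. Anchors $\xi$ require $O(N^2\rho^2R)$ queries, and ports require $O(N^2\rho^3)$. Both counts are $O(N^3)$ by (6).

*A last edge in split form.* Here $\zeta$ is an anchor. Fix $\xi$, the split position $z$, and the level $y$ and bits of the last inner vertex $w$. Preprocess the list

$$T(\xi,w)+K(t,t,y)+\hat E(t,z,\ell_z)$$

over the positions $t<z$ of $w$ with $\ell_t\le h$. For each $\zeta$, the rest of the weight is a quadratic in $t$ on $O(1)$ ranges. There are $O(NR\rho)$ lists, each of length $O(N)$ and each receiving $O(N)$ queries.

*A last edge in plain form.* Fix $\xi$ and the position $t$ of the last inner vertex. The position $q$ of $\zeta$ lies in one of $O(1)$ ranges from Lemma 9. For ports this uses the fact that $t$ is linked to $O(1)$ live cores.

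On one range, each of the $O(\rho^2)$ choices of levels and bits for the last two vertices gives a quadratic in $q$. To it we add $\hat E(t,q,h')$, and also $K(q,q,h')$ if $\zeta$ is a port. These additions do not depend on the choice. For anchors, group the quadratics by their final level and bits. For ports, keep them in one list. Each $\zeta$ then needs one query. Over all $(\xi,t)$, there are $O(N^2\rho^2)$ list entries and $O(N^3)$ queries.

Every computed arc weight is at most the weight of an actual path with the stated ends, and every piece of an ordinary canonical chain is covered with its full weight. The total time is $O(N^3\log^2N)$. ∎

### C. The certification procedure

Theorem 10 handles short pairs. A single longest-path computation now joins them.

*Proof of Theorem 2.* Return to the instance of length $n$. Let $\mathcal I$ consist of the nonempty intervals

$$I_j=[jg,\ jg+g+\tau]\cap[0,n+1],\qquad j\ge0.$$

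Every window lies in one of them, and every pair within one of them is short. There are $O(n\rho/\tau)$ intervals, and each position lies in $O(\rho)$ of them.

*Local computation.* Assign $I_j$ to the subinstance on $[(i-2)\tau,(i+5)\tau]\cap[1,n]$, where $i=\lfloor jg/\tau\rfloor$. There are $O(n/\tau)$ subinstances, each of length at most $8\tau$. Give each its own critical values, the global level $s_1$, and a top level. This makes $O(\mu)$ levels.

The subinstance contains every slot within distance $2\tau$ of $I_j$. So it has the same values $E$ as the full instance for pairs in $I_j$, and it contains the levels required by Lemma 3. In each subinstance, apply Theorem 10 to the blocks from the top down and retain the block graphs. By (5), the total cost is

$$O(n\tau^{11/4}\log^3N)\ \text{ under (S1)},\qquad O\big(n\tau^2(\lambda+\mu^{2/3})\log^3N\big)\ \text{ under (S2)}.\tag{10}$$

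*The global chain.* Apply the tie-breaking variant of Lemma 4 to the maximiser from Lemma 3, with $h'$ the top level. Every position is then a cut, so each edge lies in some $I_j$. Call an edge an *ascent* if its level does not decrease, and a *descent* otherwise.

It follows that $\max G$ is the largest weight of a chain from $(0,s_1)$ to $(n+1,s_1)$ with three properties:

- its inner levels are as in Lemma 3,
- every edge lies in some $I_j$, and
- no $I_j$ contains an ascent immediately followed by a descent.

Indeed, the maximiser gives such a chain, and every such chain is valid.

Assign an ascent to the last interval containing its left end, and a descent to the first interval containing its right end. A descent may then follow an ascent exactly when its interval has the larger index.

*The global graph.* Use vertices $(q,y,j)$, where $y$ is an allowed level for $q$. The index $j$ is that of the preceding edge if it was an ascent, and is $-1$ otherwise. Such a vertex has weight $K(q,q,y)$.

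For each $I_j$ and each level $y$ below the top in its subinstance, take two copies of the block graph containing $y$. Restrict them to positions in $I_j$ and levels at least $y$, and connect them as follows.

- Enter the *ascent copy* at $(p,y)$ from any $(p,y',j')$ with $y'\le y$, provided $I_j$ is the last interval containing $p$. Leave it at $(q,y)$ for $(q,y,j)$.
- Enter the *descent copy* at $(p,y)$ from any $(p,y,j')$ with $j'<j$. Leave it at $(q,y)$ for any $(q,y',-1)$ with $y'<y$, provided $I_j$ is the first interval containing $q$.

Use separate weightless entrance and exit vertices, so that each passage has at least one edge. By Lemma 6, the best passage from $p$ to $q$ has weight exactly $E(p,q,y)$. A longest path from position $0$ to position $n+1$ in this acyclic graph therefore has weight $\max G$.

There are $O(n\rho\mu/\tau)$ copies, each of size $O(\tau^2\rho)$. There are also $O(\mu^2\rho+\mu\rho^2)$ connecting arcs per position. The search takes $O(n\tau\mu\rho^2)$ time, which is within (10) in both settings. We choose the better setting by counting distinct values, up to a cap of $\tau$, in $O(n\log N)$ time.

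Equation (1) now gives $\Gamma(a,b)$. To recover a completion, store the maximising choices, expand them through (3) and (4), and clip the resulting vector at $u$. ∎

## VI. Limitations and Conclusion

The exact worst-case gap for window-minimum distances can be computed in $\tilde O(n\tau^{11/4})$ time, under the same assumptions as the $O(n^3m)$ programme of [1]. With a common lower bound on the missing slots, the time is $\tilde O(n\tau^2\min\{m,\tau\}^{2/3})$. The algorithm can replace the exact layer in the candidate-set and label certificates of [1] without changing any verdict.

The improvement is asymptotic, and we report no experiments. The algorithm stores more than the $O(n^2)$ numbers that [1] needs for the value alone, and the simpler programme may be faster on short series. At the full band our bounds give no gain when $m\le n^{3/4}$ and $\lambda$ is comparable to $m$. We prove no lower bound. It remains open whether $\tilde O(n\tau^2)$ time is possible for all boxes.

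## References

[1] J. Shen, "When imputation changes the nearest neighbor: Exact certification of similarity retrieval for incomplete sensor time series," arXiv:2610.40579, 2026.

[2] T. Idziaszek and J. Radoszewski, Eds., *XXII Olimpiada Informatyczna 2014/2015*, task "Myjnie." Warsaw, 2016.

[3] J. P. Fitch, E. J. Coyle, and N. C. Gallagher, "Median filtering by threshold decomposition," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 32, no. 6, 1984.

[4] J. Alman and V. Vassilevska Williams, "Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs," arXiv:2610.06783, 2026.

[5] B. Saha and C. Ye, "Simple, faster (min,+) matrix multiplication and APSP," arXiv:2610.20297, 2026.

[6] I. Barouch Essayag and A. L. Zabokritskiy, "Faster deterministic all-pairs shortest paths with real edge weights," arXiv:2611.17215, 2026.

[7] Y. Chen, "Min-plus products and dynamic programming with few violations of the adjacent Monge inequalities," arXiv:2611.34733, 2026.

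[8] J. Hopcroft, "An $n\log n$ algorithm for minimizing states in a finite automaton," in *Theory of Machines and Computations*. Academic Press, 1971.

[9] J. D. Ullman and M. Yannakakis, "High-probability parallel transitive-closure algorithms," *SIAM J. Comput.*, vol. 20, no. 1, 1991.

[10] F. P. Preparata and S. J. Hong, "Convex hulls of finite sets of points in two and three dimensions," *Commun. ACM*, vol. 20, no. 2, 1977.

[11] D. P. Dobkin and D. G. Kirkpatrick, "Determining the separation of preprocessed polyhedra: A unified approach," in *Proc. ICALP*, 1990.
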